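\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of Unbiasedness in Parameter Estimation\\[2pt] for Partially Observed Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we give a short proof of the theorem of Awadelkarim, Jasra and Ruzayqat that doubly randomized Markovian stochastic approximation is unbiased for the maximum likelihood estimator of a partially observed diffusion. The existing proof verifies, at some length, the hypotheses of a general convergence theorem. We use no such theorem. Three elementary estimates on the conditional particle filter show that the log-likelihood, plus a term tending to zero, increases along the iterates. Stability, convergence and unbiasedness then take a paragraph each. The argument also removes a minorization assumption which no Euler scheme satisfies at all levels. We state the conventions on which the theorem depends and show by examples why they are needed.
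\end{abstract}

\section{Introduction}

Let $\Theta\subset\R^{d_\theta}$ be a parameter space and let $\theta_\star\in\Theta$ maximize the likelihood of a diffusion process observed, with noise, at finitely many times. One can usually simulate only a time discretization of the process, of step $2^{-l}$ with $l\in\mathbb{N}_0$. This has its own log-likelihood $\ell_l$ and maximizer $\theta_\star^l$. The latter can be approached by Markovian stochastic approximation (MSA), that is, by a gradient ascent in which each gradient is estimated from one step of a Markov chain. There are thus two biases, one from the level $l$ and one from stopping the iteration.

Awadelkarim, Jasra and Ruzayqat \cite{ajr} remove both by drawing the level and the number of iterations at random, in the manner of \cite{jly,rhee}. Their Markov chain is the conditional particle filter (CPF) of \cite{adh}, and their main result \cite[Theorem 3.1]{ajr} is that the estimator has mean $\theta_\star$. The difficulty is to show that MSA with reprojection converges at each level. For this, \cite{ajr} checks the hypotheses of \cite[Theorem 5.5]{amp} in five lemmata and two corollaries, working mostly with the integral formula for the CPF kernel. The theorem of \cite{amp} rests in turn on geometric ergodicity in weighted norms, the regularity of solutions of Poisson's equation, a deterministic stability theory and tail bounds for the number of reprojections. The same theorem is used for Bayesian inverse problems in \cite{chada}. We know of no other proof.

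Here both the verification and the general theorem are replaced by three short lemmata. They lead to the identity
\begin{equation}\label{eq:intro}
\ell_l(\theta_{n+1})+r_{n+1}=\ell_l(\theta_n)+r_n+\gamma_n\|\nabla\ell_l(\theta_n)\|^2,\qquad r_n\to0,
\end{equation}
for the iterates $\theta_n$ between reprojections, where $\gamma_n$ is the step-size. Two observations make this possible. First, a run of the CPF is a finite list of simple draws, which can be estimated one at a time. Second, the gradient estimate has moments of all orders, so H\"older's inequality lets us work in the ordinary total variation norm, in which mixing is just Doeblin's contraction.

The tools have precedents. Uniform ergodicity of the CPF is proved in \cite{alv,chopin,ldm}. Lipschitz dependence on the parameter is proved in \cite{lindholm}, for a version with ancestor sampling on a compact space. Our drift function, the form of the drift inequality and the idea of following one particle to get a minorization come from \cite{ajr}. The correction $r_n$ is built by the perturbed test function method of \cite{ky}, a relative of the Poisson equation method of \cite{bmp}. Absorbing the tail of a convergent series into a Lyapunov function is standard; see for instance \cite[Section 4.1]{fort}. Reprojection, and the argument that a late restart is the last one, go back to \cite{chen} and are used in \cite{amp}. What we add is the following:
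\begin{enumerate}
\item A proof of unbiasedness whose only inputs beyond textbook probability are Fisher's identity and the invariance of the CPF, both of which belong to the set-up of \cite{ajr}.
\item The removal of the minorization assumption (A8) of \cite{ajr}. This matters, because (A8) turns out never to hold.
\item An explicit account of the conventions, on the reprojection and on the meaning of the expectation, that the result requires.
\end{enumerate}

Section \ref{sec:method} recalls the estimator. Section \ref{sec:diff} describes the diffusion model and states the theorem. Section \ref{sec:ex} examines its hypotheses. The assumptions and the proof of convergence are in Appendix \ref{app}.

\section{Methodology}\label{sec:method}

\subsection{Problem Formulation}

For each $l\in\mathbb{N}_0$ and $\theta\in\Theta$ we have a probability $\pi_\theta^l$ on a space $\mathsf{X}^l$, a Markov kernel $K_{\theta,l}$ and a function $H_l(\theta,\cdot):\mathsf{X}^l\to\R^{d_\theta}$, related by
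\begin{equation}\label{eq:setup}
\pi_\theta^lK_{\theta,l}=\pi_\theta^l,\qquad h_l(\theta):=\nabla\ell_l(\theta)=\int H_l(\theta,x)\,\pi_\theta^l(dx).
\end{equation}
As in \cite[Section 2.2]{ajr}, it is a standing hypothesis that $\theta_\star^l\to\theta_\star$ as $l\to\infty$.

Let $\Theta=\bigcup_{j\ge0}\Theta_j$ with $\Theta_j$ compact and $\Theta_j\subset\mathrm{int}(\Theta_{j+1})$. Thus $\Theta$ is open and each of its compact subsets lies in some $\Theta_j$. Let $\gamma_n,\epsilon_n>0$ with $\sum_n\gamma_n=\infty$ and $\epsilon_n\to0$. From a point $\theta_0^l\in\Theta$ and a state $X_0^l$, step $n\ge0$ of MSA with reprojection is
\begin{equation}\label{eq:msa}
\begin{aligned}
&X_{n+1}^l\sim K_{\theta_n^l,l}(X_n^l,\cdot),\qquad
\tilde\theta_{n+1}^l=\theta_n^l+\gamma_nH_l(\theta_n^l,X_{n+1}^l),\\
&\theta_{n+1}^l=\begin{cases}\tilde\theta_{n+1}^l&\text{if }\|\tilde\theta_{n+1}^l-\theta_n^l\|<\epsilon_n\text{ and }\tilde\theta_{n+1}^l\in\Theta_{J_n},\\ \theta_0^l&\text{otherwise (a \emph{reset}).}\end{cases}
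\end{aligned}
\end{equation}
In the scheme of \cite{amp}, which \cite{ajr} adopts by reference, $J_n$ is the number of resets before step $n$. We call this Rule I. The formula displayed in \cite[Appendix A.3]{ajr} has $J_n=n+1$, which we call Rule II. We treat both.

\subsection{The Debiased Estimator}

Let $\mathbb{P}_L,\mathbb{P}_P$ be positive probabilities on $\mathbb{N}_0$ and let $(N_p)_{p\ge0}$ be positive integers increasing to infinity. Draw $L\sim\mathbb{P}_L$ and $P\sim\mathbb{P}_P$ independently. Given $(L,P)=(l,p)$, run \eqref{eq:msa} for $N_p$ steps at levels $l$ and $l-1$, using a coupling of the two kernels, and return
\[
\widehat\theta_\star=\frac{(\theta_{N_p}^l-\theta_{N_p}^{l-1})-(\theta_{N_{p-1}}^l-\theta_{N_{p-1}}^{l-1})}{\mathbb{P}_L(l)\,\mathbb{P}_P(p)}.
\]
Terms in which $l-1$ or $p-1$ equals $-1$ are zero. Under any coupling each level has the law given by \eqref{eq:msa}. We need nothing more, so the coupled CPF of \cite{ajr} need not be described.

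\section{Application to Partially Observed Diffusions}\label{sec:diff}

\subsection{Model}

The signal solves $dX_t=a_\theta(X_t)dt+\sigma(X_t)dW_t$ in $\R^d$, with initial law $\mu_\theta$ and with $\Sigma=\sigma\sigma^\top$ positive definite. For $k\in\{1,\dots,T\}$ the observation $y_k$ has conditional density $g_\theta(X_k,\cdot)$. With $\Delta_l=2^{-l}$, the Euler kernel is
\[
Q_{\theta,l}(x,\cdot)=\mathcal{N}_d\big(x+a_\theta(x)\Delta_l,\ \Delta_l\Sigma(x)\big).
\]
Let $\mathsf{X}^l$ be the space of paths $x=(x_0,x_{\Delta_l},\dots,x_T)$ and let $\nu_\theta^l$ be the law of the Euler chain started from $\mu_\theta$. Then
\[
\ell_l(\theta)=\log\int\prod_{k=1}^Tg_\theta(x_k,y_k)\,\nu_\theta^l(dx),\qquad
\pi_\theta^l(dx)=e^{-\ell_l(\theta)}\prod_{k=1}^Tg_\theta(x_k,y_k)\,\nu_\theta^l(dx).
\]
The function $H_l$ is the $\theta$-gradient of the joint log-density of the path and the data \cite[(3.3)]{ajr}, and the second relation in \eqref{eq:setup} is Fisher's identity. The initial state $X_0^l$ is either fixed or drawn from $\nu^l_{\theta_0^l}$.

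\subsection{Conditional Particle Filter}\label{sec:cpf}

Fix $N\ge2$. To sample from $K_{\theta,l}(z,\cdot)$ one grows $N$ paths $x^1,\dots,x^N$, called particles. At time $k$, particle $N$ is always the restriction of $z$ to $[0,k]$.
\begin{enumerate}
\item For each $i<N$, draw $x_0^i\sim\mu_\theta$ and extend it to time $1$ using $Q_{\theta,l}$.
\item For $k=1,\dots,T-1$ and each $i<N$, draw an index $A_k^i$, equal to $j\in\{1,\dots,N\}$ with probability proportional to $g_\theta(x_k^j,y_k)$. Particle $i$ at time $k+1$ is particle $A_k^i$ at time $k$, extended using $Q_{\theta,l}$.
\item Draw an index $A_T$, equal to $j$ with probability proportional to $g_\theta(x_T^j,y_T)$, and output particle $A_T$.
\end{enumerate}
This kernel leaves $\pi_\theta^l$ invariant \cite{adh}, which is the first relation in \eqref{eq:setup}.

\subsection{Theoretical Results}\label{sec:theory}

The assumptions on the model are (A1-7) and (A9) of \cite{ajr}, recalled in Appendix \ref{app:ass}. Put $\beta=\min(1,\zeta)$, where $\zeta$ is the H\"older exponent in (A7), and
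\[
m_l=\sup_{\bar\theta\in\partial\Theta}\limsup_{\theta\to\bar\theta}\ell_l(\theta).
\]
The algorithm is tuned as follows, for every $l$.
\begin{itemize}
\item[\textbf{(B1)}] $\sum_n\gamma_n^{1+\alpha}<\infty$ for some $\alpha\in(0,\beta)$, and $\sum_n(\gamma_n/\epsilon_n)^b<\infty$ for some $b>0$.
\item[\textbf{(B2)}] $\ell_l(\theta_0^l)>m_l$. (Assumption (A3) says exactly that such starting points exist.)
\item[\textbf{(B3)}] Either Rule I is used; or Rule II is used, $\Theta$ is convex, and $h_l$ does not tend to $0$ along any sequence converging to a point of $\partial\Theta$.
\end{itemize}
These conditions are not listed among (A1-9), but the proof in \cite{ajr} needs them, since they follow from the hypotheses of the theorem that it invokes. The step-size condition of \cite[Theorem A.1]{ajr} asks that $\gamma_n\epsilon_n^\alpha$ and a power of $\gamma_n/\epsilon_n$ be summable. This forces $\gamma_n\le\epsilon_n$ eventually, and so gives (B1). Moreover, \cite[Theorem 5.5]{amp} concerns Rule I and requires restarts in a set $\{-\ell_l\le M_0\}$ such that $\{-\ell_l\le M_1\}$ is compact for some $M_1>M_0$; see also the restatement in \cite[Theorem 2.1]{liang}. This gives (B2) and (B3). Section \ref{sec:tuning} shows that neither of these two can be deleted.

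\begin{theorem}\label{thm:main}
Assume (A1-7) and (A9), with the tuning (B1-3). Then
\begin{equation}\label{eq:unbiased}
\sum_{l=0}^\infty\mathbb{P}_L(l)\sum_{p=0}^\infty\mathbb{P}_P(p)\,\E[\widehat\theta_\star\mid L=l,P=p]=\theta_\star.
\end{equation}
That is, $\E[\widehat\theta_\star]=\theta_\star$ as an iterated expectation, and also as a Lebesgue integral whenever that integral exists.
\end{theorem}

\begin{proof}
Let $u_{l,p}=\E[\theta^l_{N_p}]$ be the mean under \eqref{eq:msa}, with $u_{l,p}=0$ if $l=-1$ or $p=-1$, and set $\theta_\star^{-1}=0$. By Theorem \ref{thm:conv} and (A1), bounded convergence gives $u_{l,p}\to\theta_\star^l$ as $p\to\infty$. The $(l,p)$ term of \eqref{eq:unbiased} equals $(u_{l,p}-u_{l-1,p})-(u_{l,p-1}-u_{l-1,p-1})$. The sum over $p$ telescopes to $\theta_\star^l-\theta_\star^{l-1}$, and the sum over $l$ then telescopes to $\theta_\star$. The last assertion is Fubini's theorem.
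\end{proof}

Identity \eqref{eq:unbiased} is also what the bounded convergence argument of \cite{ajr} yields. Integrability of $\widehat\theta_\star$ is not discussed there, and Section \ref{sec:integ} shows that it can fail when $(N_p)$ is arbitrary. Finally, if \cite[Theorem 3.1]{ajr} is read to the letter, with (A8) and with none of these conventions, then it is true vacuously by Proposition \ref{prop:a8}. Our proof makes no use of that fact.

\section{Examples}\label{sec:ex}

This section explains the form of the hypotheses. It is not needed for the proof.

\subsection{The Minorization Assumption}

Assumption (A8) of \cite{ajr} requires, for every $l$, a non-zero measure $\Xi_l$ such that $Q_{\theta,l}(x,\cdot)\ge\Xi_l$ for all $\theta\in\Theta$ and $x\in\R^d$.

\begin{proposition}\label{prop:a8}
This cannot hold at both $l=0$ and $l=1$.
\end{proposition}

\begin{proof}
Take $R$ such that $\Xi_l$ charges the ball $\{\|x\|\le R\}$. If a Gaussian law has mean $m$ with $\|m\|>R$, its projection on the direction of $m$ has a density that increases on $[-R,\|m\|]$. It therefore gives the ball mass at most $2R/(\|m\|+R)$. So the minorization forces $x+a_\theta(x)\Delta_l$ to be bounded in $x$. But then $x=2\{x+a_\theta(x)/2\}-\{x+a_\theta(x)\}$ would be bounded on $\R^d$.
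\end{proof}

\subsection{The Tuning Conditions}\label{sec:tuning}

Take $d=T=1$, $a_\theta(x)=-x$, $\sigma=1$ and $\mu_\theta=\mathcal{N}(0,1)$. Then (A4), (A6) and (A7) hold with $W_l(x)=1+|x|$, and $H_l(\theta,x)=\nabla_\theta\log g_\theta(x_1,y_1)$. Let $y_1=0$. By taking $g_\theta(x,\cdot)$ to be a centred Gaussian density of suitable variance, we may prescribe any positive function $g_\theta(x,0)$.

Let $\Theta$ be the open disc of centre $(1,1)$ and radius $\sqrt2$. For $\theta=(u,w)$ put
\[
\log g_\theta(x,0)=-\tfrac16(u-1)^2(2u+1)-\tfrac12w^2 .
\]
This is also $\ell_l(\theta)$, and $H_l=h_l=(u(1-u),-w)$. The zeros of $h_l$ are $\theta_\star=(1,0)$ and the boundary point $(0,0)$. As $2u+1>0$ on the closed disc, $\theta_\star$ is the only maximizer there, and (A1-7) and (A9) hold.

If we drop (B2) and start at $(0,1)$, every iterate has first coordinate $0$ under either rule. So does $\widehat\theta_\star$, and \eqref{eq:unbiased} fails.

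Now drop (B3) instead. Start at $(1+t,-t)$, with $t\in(0,1/2)$ so small that (B2) holds. Take $\gamma_0=1/t$, $\gamma_n=1/(n+1)$ for $n\ge1$, and $\epsilon_n=2(n+1)^{-1/3}$. Without resets, $\theta_n^l=(0,(1-t)/n)$ for $n\ge1$. If $\Theta_n$ is chosen to contain this point, Rule II never resets, and \eqref{eq:unbiased} fails again.

\subsection{Integrability}\label{sec:integ}

Keep the same signal, let $\Theta=(-1/2,1/2)$, and put $g_\theta(x,0)=2-\theta^2+3\theta\,\mathrm{sgn}(x)$ with $\mathrm{sgn}(0)=1$. By symmetry $\ell_l(\theta)=\log(2-\theta^2)$. With any steps satisfying (B1), all the hypotheses of Theorem \ref{thm:main} hold, for every starting point and both rules. Here $|H_l|\ge1/2$, and by Theorem \ref{thm:conv} there are finitely many resets. Since $\sum_n\gamma_n=\infty$, the choice $N_p=p+1$ gives
\[
\E|\widehat\theta_\star|\ \ge\ \E\sum_{n\ge1}|\theta_{n+1}^0-\theta_n^0|=\infty .
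\]
So for general $(N_p)$ unbiasedness has to be understood as in \eqref{eq:unbiased}.

\appendix

\section{Proofs}\label{app}

\subsection{Structure}

After the notations and assumptions we state the convergence result, Theorem \ref{thm:conv}. Lemma \ref{lem:cpf} gives three estimates on one step of the CPF. Lemma \ref{lem:mix} extends them to $k$ steps. Lemma \ref{lem:ascent} deduces the identity \eqref{eq:intro}, and the theorem follows from it path by path.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm. For a signed measure $\eta$, $\eta(\varphi)$ is the integral of $\varphi$, $|\eta|$ is the variation measure and $\|\eta\|_\tv=|\eta|(1)$. The letter $C$ denotes a finite positive constant that may change between occurrences. It may depend on $l$, $N$, $T$, the model and fixed exponents, but never on $\theta$, $\theta'$, a state or an iteration number. A pair $(\theta,\theta')$ is \emph{admissible} if the segment joining the two points lies in $\Theta$.

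\subsection{Assumptions and Main Theorem}\label{app:ass}

The following are assumed for every $l\in\mathbb{N}_0$, with bounds uniform in $\theta,\theta'\in\Theta$ and in $x$. Each is implied by the assumption of the same number in \cite{ajr}.
\begin{itemize}
\item[\textbf{(A1)}] $\Theta$ is bounded.
\item[\textbf{(A2)}] $h_l$ is continuous and has exactly one zero $\theta_\star^l$ in $\Theta$, which is the unique maximizer of $\ell_l$.
\item[\textbf{(A3)}] $m_l<\ell_l(\theta_\star^l)$.
\item[\textbf{(A4)}] There are $\kappa\in(0,1)$ and $W_l:\R^d\to[1,\infty)$, with $W_l(x)/\log\|x\|\to\infty$ as $\|x\|\to\infty$, such that $v=e^{W_l}$ satisfies $Q_{\theta,l}v\le Cv^\kappa$.
\item[\textbf{(A5)}] $1/C\le g_\theta(x,y_k)\le C$ and $\|\nabla_\theta g_\theta(x,y_k)\|\le C$ for $1\le k\le T$.
\item[\textbf{(A6)}] $\mu_\theta(v)\le C$.
\item[\textbf{(A7)}] For some $\zeta>0$, $|Q_{\theta,l}(x,\cdot)-Q_{\theta',l}(x,\cdot)|(v)\le C\|\theta-\theta'\|^\zeta v(x)$ and $|\mu_\theta-\mu_{\theta'}|(v)\le C\|\theta-\theta'\|^\zeta$.
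\item[\textbf{(A9)}] $H_l$ is differentiable in $\theta$, and $\|H_l(\theta,x)\|+\|\nabla_\theta H_l(\theta,x)\|\le C(1+\|x\|^q)$ for some $q>0$.
\end{itemize}

\begin{theorem}\label{thm:conv}
Assume (A1-7), (A9) and (B1-3). For every $l\in\mathbb{N}_0$, almost surely, the recursion \eqref{eq:msa} has finitely many resets and $\theta_n^l\to\theta_\star^l$.
\end{theorem}

\subsection{Proofs for Theorem \ref{thm:conv}}

The hypotheses of the theorem are now in force. We fix $l$ and omit it from the notation, except in $\theta_\star^l$. For a path $x$ let $V(x)=\sum_tv(x_t)\ge1$, the sum being over all its points. Since $v$ grows faster than any polynomial, (A9) gives
\begin{equation}\label{eq:H}
\|H(\theta,x)\|+\|\nabla_\theta H(\theta,x)\|\le CV(x)^s\qquad\text{for each fixed }s>0.
\end{equation}

\begin{lemma}\label{lem:cpf}
There is $\delta\in(0,1)$ such that, for all paths $z$ and all admissible $(\theta,\theta')$,
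\begin{enumerate}
\item[(i)] $K_\theta(z,\cdot)\ge\delta\nu_\theta$;
\item[(ii)] $K_\theta V\le(1-\delta/2)V+C$;
\item[(iii)] $\|K_\theta(z,\cdot)-K_{\theta'}(z,\cdot)\|_\tv\le C\|\theta-\theta'\|^\beta V(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A run of the CPF consists of a fixed number of successive draws. Each draw is an index, a new point with law $\mu_\theta$, or a new point with law $Q_\theta(w,\cdot)$, where $w$ is a point of $z$ or an earlier new point. Let $U_i$ be the sum of $v$ over the new points among the first $i$ draws, and let $U$ be the sum over all new points. By (A4) and (A6), $\E[U_{i+1}]\le C\{V(z)^\kappa+\E[U_i]\}$. As $U_0=0$,
\begin{equation}\label{eq:U}
\E[U]\le CV(z)^\kappa .
\end{equation}

(i) By (A5) there is $c\in(0,1)$ such that each index equals $1$ with conditional probability at least $c$. We may therefore attach to each index an independent coin, tossed in advance with probability $c$ of heads. On heads the index is set to $1$, and on tails it is drawn from the residual law. Let $E$ be the event that the coins of $A_1^1,\dots,A_{T-1}^1,A_T$ all show heads; it has probability $\delta=c^T$. Given $E$, particle $1$ always extends its own path and is the output, so the output has law $\nu_\theta$.

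(ii) The output $Z$ is made of points of $z$ and new points, and on $E$ only of new points. Thus $V(Z)\le\I_{E^c}V(z)+U$. By \eqref{eq:U} and $\kappa<1$,
\[
K_\theta V\le(1-\delta)V+CV^\kappa\le(1-\delta/2)V+C.
\]

(iii) The output is a function of $z$ and the draws that does not involve $\theta$. Replace $\theta$ by $\theta'$ in one draw at a time, starting with the last. This bounds the distance in (iii) by the sum, over the draws, of the expected total variation distance between the two conditional laws of that draw, the past being generated under $\theta$. For an index this distance is at most $C\|\theta-\theta'\|$, by (A5) and the mean value theorem. For a new point it is at most $C\|\theta-\theta'\|^\zeta\{V(z)+U\}$, by (A7). Now apply \eqref{eq:U} and (A1).
\end{proof}

By (A5) and (i), $\pi_\theta\le C\nu_\theta\le CK_\theta(0,\cdot)$, where $0$ is the zero path. Together with (ii) and its iterates, this gives
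\begin{equation}\label{eq:mom}
\pi_\theta(V)+\nu_\theta(V)\le C,\qquad K_\theta^kV\le CV,\qquad\sup_n\E[V(X_n)]<\infty .
\end{equation}
To first order, a step of \eqref{eq:msa} that is not a reset changes $\ell$ by $\gamma_nF_{\theta_n}(X_{n+1})$, where $F_\theta(x)=\langle h(\theta),H(\theta,x)\rangle$. By \eqref{eq:setup}, $\pi_\theta(F_\theta)=\|h(\theta)\|^2$. For $k\ge0$ define
\[
f_k(\theta,z)=K_\theta^kF_\theta(z)-\|h(\theta)\|^2 ,
\]
and fix $\tau\in(\alpha,\beta)$, with $\alpha$ as in (B1).

\begin{lemma}\label{lem:mix}
There is $\rho\in(0,1)$ such that, for all $k\ge0$, all paths $z$ and all admissible $(\theta,\theta')$, we have $\|h(\theta)-h(\theta')\|\le C\|\theta-\theta'\|^\tau$ and
\[
|f_k(\theta,z)|\le C\rho^kV(z)^{1/2},\qquad|f_k(\theta,z)-f_k(\theta',z)|\le C\rho^k\|\theta-\theta'\|^\tau V(z).
\]
\end{lemma}

\begin{proof}
Write $\vartheta=\|\theta-\theta'\|$, which is bounded by (A1). By Lemma \ref{lem:cpf}(i), $\|\eta K_\theta\|_\tv\le(1-\delta)\|\eta\|_\tv$ whenever $\eta(1)=0$. Combine this with Lemma \ref{lem:cpf}(iii), \eqref{eq:mom} and the identity $K_\theta^k-K_{\theta'}^k=\sum_{i<k}K_\theta^i(K_\theta-K_{\theta'})K_{\theta'}^{k-1-i}$ to obtain
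\begin{equation}\label{eq:tv}
\|K_\theta^k(z,\cdot)-\pi_\theta\|_\tv\le2(1-\delta)^k,\qquad\|K_\theta^k(z,\cdot)-K_{\theta'}^k(z,\cdot)\|_\tv\le C\vartheta^\beta V(z).
\end{equation}
Taking $z=0$ and $k\to\infty$ gives $\|\pi_\theta-\pi_{\theta'}\|_\tv\le C\vartheta^\beta$.

Choose $s\in(0,1/2]$ with $\beta(1-s)^2\ge\tau$. For any finite signed measure $\eta$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
|\eta|(V^s)\le\|\eta\|_\tv^{1-s}\,\{|\eta|(V)\}^s .
\end{equation}
Take $\eta=\pi_\theta-\pi_{\theta'}$. Then \eqref{eq:setup}, \eqref{eq:H} and \eqref{eq:mom} show that $\|h\|\le C$ and $\|h(\theta)-h(\theta')\|\le C\vartheta^{\beta(1-s)}$. This proves the claim on $h$, and also that $|F_\theta|\le CV^s$ and $|F_\theta-F_{\theta'}|\le C\vartheta^{\beta(1-s)}V^s$. Applying \eqref{eq:holder} to the two signed measures in \eqref{eq:tv}, we get
\begin{align*}
|f_k(\theta,z)|&=|K_\theta^kF_\theta(z)-\pi_\theta(F_\theta)|\le C(1-\delta)^{k(1-s)}V(z)^s,\\
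|f_k(\theta,z)-f_k(\theta',z)|&\le|(K_\theta^k-K_{\theta'}^k)F_\theta(z)|+K_{\theta'}^k|F_\theta-F_{\theta'}|(z)+C\|h(\theta)-h(\theta')\|\\
&\le C\vartheta^{\beta(1-s)}V(z).
\end{align*}
The first estimate also bounds $|f_k(\theta,z)-f_k(\theta',z)|$ by $C(1-\delta)^{k(1-s)}V(z)$. Take the geometric mean of this bound and the second estimate, with weights $s$ and $1-s$. The lemma follows with $\rho=(1-\delta)^{s(1-s)}$.
\end{proof}

Let $S_n=\gamma_n\|H(\theta_n,X_{n+1})\|$ be the length of the move proposed at step $n$. Call step $n$ \emph{ordinary} if it is not a reset and $(\theta_n,\theta_{n+1})$ is admissible.

\begin{lemma}\label{lem:ascent}
Almost surely, $S_n<\epsilon_n$ for all large $n$, and there is a real sequence $r_n\to0$ such that, at every ordinary step,
\begin{equation}\label{eq:ascent}
\ell(\theta_{n+1})+r_{n+1}=\ell(\theta_n)+r_n+\gamma_n\|h(\theta_n)\|^2 .
\end{equation}
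\end{lemma}

\begin{proof}
By \eqref{eq:H} and \eqref{eq:mom}, every moment of $S_n/\gamma_n$ is bounded in $n$. By (B1), both $\sum_n\E[(S_n/\epsilon_n)^b]$ and $\sum_n\E[(S_n/\gamma_n^{\alpha/\tau})^b]$ are then finite for $b$ large enough. Hence, almost surely,
\begin{equation}\label{eq:short}
S_n<\epsilon_n\quad\text{and}\quad S_n^\tau\le\gamma_n^\alpha\qquad\text{for all large }n.
\end{equation}

Define
\[
\phi_n(\theta,z)=\sum_{k\ge0}\gamma_{n+k}f_{k+1}(\theta,z),\qquad\Gamma_n=\sum_{k\ge0}\rho^k\gamma_{n+k}\ \ge\gamma_n .
\]
Thus $\phi_n$ is the expected sum of all future noise if the parameter were frozen. By Minkowski's inequality and (B1), $\sum_n\Gamma_n^{1+\alpha}<\infty$, and so $\sum_n\Gamma_n^2<\infty$. Since $K_\theta$ maps $f_k(\theta,\cdot)$ to $f_{k+1}(\theta,\cdot)$, the variable
\[
D_n=\gamma_nf_0(\theta_n,X_{n+1})+\phi_{n+1}(\theta_n,X_{n+1})-\phi_n(\theta_n,X_n)
\]
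has mean zero given $X_0,\dots,X_n$. Lemma \ref{lem:mix} and \eqref{eq:mom} give $\E[D_n^2]+\E[\phi_n(\theta_n,X_n)^2]=\mathcal{O}(\Gamma_n^2)$. So, almost surely, the martingale series $\sum_nD_n$ converges and $\phi_n(\theta_n,X_n)\to0$.

If step $n$ is ordinary, put
\[
e_n=\big\{\ell(\theta_{n+1})-\ell(\theta_n)-\gamma_nF_{\theta_n}(X_{n+1})\big\}+\big\{\phi_{n+1}(\theta_{n+1},X_{n+1})-\phi_{n+1}(\theta_n,X_{n+1})\big\},
\]
and otherwise put $e_n=0$. The first bracket is a Taylor remainder. By Lemma \ref{lem:mix} and \eqref{eq:H}, its modulus is at most $CS_n^{1+\tau}\le C\gamma_nS_n^\tau V(X_{n+1})$. By Lemma \ref{lem:mix} the modulus of the second is at most $C\Gamma_nS_n^\tau V(X_{n+1})$. With \eqref{eq:short} we get $|e_n|\le C\Gamma_n^{1+\alpha}V(X_{n+1})$ for all large $n$. These bounds have summable expectations, so $\sum_n|e_n|<\infty$ almost surely.

By the definitions of $D_n$ and $e_n$, at an ordinary step
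\[
\ell(\theta_{n+1})+\phi_{n+1}(\theta_{n+1},X_{n+1})=\ell(\theta_n)+\phi_n(\theta_n,X_n)+\gamma_n\|h(\theta_n)\|^2+D_n+e_n .
\]
This is \eqref{eq:ascent} with $r_n=\phi_n(\theta_n,X_n)+\sum_{i\ge n}(D_i+e_i)$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Fix an outcome for which the conclusions of Lemma \ref{lem:ascent} hold; in particular $S_n\to0$. By (B2) we can choose $c$ with $m_l<c<\ell(\theta_0)$. The set $\mathsf{C}=\{\theta\in\Theta:\ell(\theta)\ge c\}$ is bounded, closed in $\Theta$ and has no limit point on $\partial\Theta$, so it is compact. Hence, for some $R>0$ and $j$, the $R$-neighbourhood of $\mathsf{C}$ lies in $\Theta_j$.

\emph{Stability.} Suppose that there are infinitely many resets. Then $J_n\to\infty$, and there is $n_0$ with $\theta_{n_0}=\theta_0$ such that, for all $n\ge n_0$,
\[
J_n\ge j,\qquad S_n<\min(R,\epsilon_n),\qquad2|r_n|<\ell(\theta_0)-c .
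\]
Let $n\ge n_0$ and suppose that all steps $i$ with $n_0\le i<n$ are ordinary. Then \eqref{eq:ascent} gives $\ell(\theta_n)\ge\ell(\theta_0)+r_{n_0}-r_n>c$. So $\theta_n\in\mathsf{C}$, and step $n$ is ordinary too. By induction there is no reset from step $n_0$ on, which is a contradiction.

\emph{Convergence.} Under Rule I the iterates therefore stay in a compact subset of $\Theta$, while $S_n\to0$. Under Rule II, $\Theta$ is convex. In both cases all late steps are ordinary. By \eqref{eq:ascent} the sequence $\ell(\theta_n)+r_n$ is eventually non-decreasing, and by (A2) it is bounded above. So $\ell(\theta_n)$ converges and $\sum_n\gamma_n\|h(\theta_n)\|^2<\infty$. As $\sum_n\gamma_n=\infty$ and $\Theta$ is bounded, $h(\theta_n)\to0$ along some convergent subsequence of $(\theta_n)$. Its limit lies in $\Theta$, by compactness under Rule I and by (B3) under Rule II, and so equals $\theta_\star^l$. Hence $\ell(\theta_n)\to\ell(\theta_\star^l)>c$ along the whole sequence. The iterates thus lie in $\mathsf{C}$ eventually, and each of their limit points maximizes $\ell$. By (A2), $\theta_n\to\theta_\star^l$.
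\end{proof}

\begin{thebibliography}{99}

\bibitem{adh}
{\sc Andrieu}, C., {\sc Doucet}, A. \& {\sc Holenstein}, R.~(2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. Ser. B}, {\bf 72}, 269--342.

\bibitem{alv}
{\sc Andrieu}, C., {\sc Lee}, A. \& {\sc Vihola}, M.~(2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, {\bf 24}, 842--872.

\bibitem{amp}
{\sc Andrieu}, C., {\sc Moulines}, \'E. \& {\sc Priouret}, P.~(2005). Stability of stochastic approximation under verifiable conditions. \emph{SIAM J. Control Optim.}, {\bf 44}, 283--312.

\bibitem{ajr}
{\sc Awadelkarim}, E., {\sc Jasra}, A. \& {\sc Ruzayqat}, H.~(2023). Unbiased parameter estimation for partially observed diffusions. arXiv:2309.10589. All references are to the version of September 2023.

\bibitem{bmp}
{\sc Benveniste}, A., {\sc M\'etivier}, M. \& {\sc Priouret}, P.~(1990). \emph{Adaptive Algorithms and Stochastic Approximations}. Springer: Berlin.

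\bibitem{chada}
{\sc Chada}, N. K., {\sc Jasra}, A., {\sc Maama}, M. \& {\sc Tempone}, R.~(2025). Unbiased parameter estimation for Bayesian inverse problems. arXiv:2502.03920.

\bibitem{chen}
{\sc Chen}, H.-F. \& {\sc Zhu}, Y.-M.~(1986). Stochastic approximation procedures with randomly varying truncations. \emph{Sci. Sinica Ser. A}, {\bf 29}, 914--926.

\bibitem{chopin}
{\sc Chopin}, N. \& {\sc Singh}, S. S.~(2015). On particle Gibbs sampling. \emph{Bernoulli}, {\bf 21}, 1855--1883.

\bibitem{fort}
{\sc Fort}, G., {\sc Moulines}, \'E., {\sc Schreck}, A. \& {\sc Vihola}, M.~(2014). Convergence of Markovian stochastic approximation with discontinuous dynamics. arXiv:1403.6803.

\bibitem{jly}
{\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Yu}, F.~(2022). Unbiased filtering of a class of partially observed diffusions. \emph{Adv. Appl. Probab.}, {\bf 54}, 661--687.

\bibitem{ky}
{\sc Kushner}, H. J. \& {\sc Yin}, G. G.~(2003). \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd edition. Springer: New York.

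\bibitem{liang}
{\sc Liang}, F.~(2010). Trajectory averaging for stochastic approximation MCMC algorithms. \emph{Ann. Statist.}, {\bf 38}, 2823--2856.

\bibitem{lindholm}
{\sc Lindholm}, A. \& {\sc Lindsten}, F.~(2018). Learning dynamical systems with particle stochastic approximation EM. arXiv:1806.09548.

\bibitem{ldm}
{\sc Lindsten}, F., {\sc Douc}, R. \& {\sc Moulines}, \'E.~(2015). Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Statist.}, {\bf 42}, 775--797.

\bibitem{rhee}
{\sc Rhee}, C. H. \& {\sc Glynn}, P.~(2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, {\bf 63}, 1026--1043.

\end{thebibliography}

\end{document}
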